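# Exact Optimal Regret for Multi-Armed Bandits under Distributed Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed bandits with arbitrary reward distributions on $[0,1]$ under pure $\epsilon$-differential privacy (DP), when the server sees only the outputs of secure aggregation. In this distributed model, Chowdhury and Zhou obtained regret $O(\sum_{a}\log T/\Delta_a+K\log T/\epsilon)$. Even with a trusted server, the optimal coefficient of $\log T$ has been identified only for Bernoulli rewards, and the known worst-case bounds leave logarithmic gaps. We give one anytime distributed algorithm that retains the bound above and settles both questions. Its coefficient of $\log T$ is $\sum_a\Delta_a/\mathcal K_\epsilon(P_a,\mu^*)$, where $\mathcal K_\epsilon$ is an explicit private analogue of the Burnetas–Katehakis divergence. Its worst-case regret is $O(\sqrt{KT}+\frac K\epsilon\log(1+\frac{\epsilon T}{K}))$. We prove that a trusted server can improve neither the coefficient (when $\mu^*<1$) nor the worst-case order.

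## 1 Introduction

A bandit algorithm chooses actions for future users from the feedback of past users, so its behavior can expose that feedback. Differential privacy limits this exposure. In the *central* model, a trusted server collects raw rewards and randomizes its decisions. Privacy then adds a term of order $K\log T/\epsilon$ to the regret [SS18, SS19].

The *distributed* model removes the trusted server. Users add small shares of noise, and a secure primitive reveals only a combination of their messages. Tenenbaum et al. [TKMS21] obtained approximate DP in this way through shuffling. Chowdhury and Zhou [CZ23] obtained pure DP through secure aggregation (SecAgg), with regret of the same order as in [SS19].

The central benchmark has since become sharper. For Bernoulli rewards, Azize et al. [AWH+25] proved a lower bound with coefficient $\sum_a\Delta_a/\mathrm d_\epsilon(\mu_a,\mu^*)$ on $\log T$. For each $\alpha>1$, they also gave central algorithms within a factor $\alpha$ of it. To our knowledge, three gaps remain: (i) no sharp coefficient is known without a trusted server; (ii) none is known for general bounded rewards, even with one; (iii) the worst-case upper bound $\sqrt{KT\log T}+K\log T/\epsilon$ of [SS19] is not matched by the lower bounds of [SS18, AB22]. We therefore ask:

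> *Can a single algorithm, using only secure aggregation, attain both the exact instance-wise regret and the minimax rate of the central model for all bounded rewards?*

**Table 1.** Regret upper bounds under pure $\epsilon$-DP. Sums range over suboptimal arms.

| Trust model | Rewards | Coefficient of $\log T$ | Worst-case order |
|---|---|---|---|
| Central [SS19] | $[0,1]$ | $O(\sum_a 1/\Delta_a+K/\epsilon)$ | $\sqrt{KT\log T}+\frac K\epsilon\log T$ |
| Distributed [CZ23] | $[0,1]$ | $O(\sum_a 1/\Delta_a+K/\epsilon)$ | $\sqrt{KT\log T}+\frac K\epsilon\log T$ |
| Central [AWH+25] | Bernoulli | $\alpha\sum_a\Delta_a/\mathrm d_\epsilon(\mu_a,\mu^*)$ | – |
| **Distributed (Theorem 1)** | $[0,1]$ | $\sum_a\Delta_a/\mathcal K_\epsilon(P_a,\mu^*)$ | $\sqrt{KT}+\frac K\epsilon\log(1+\frac{\epsilon T}K)$ |

**Our contributions.** We show that it can.

**1.** We determine the optimal coefficient of $\log T$ for bounded rewards and attain it with SecAgg (Theorems 1 and 2). It equals the lower bound of [AWH+25] on Bernoulli instances. On other instances with the same means it is never larger, and it can be smaller by an unbounded factor.

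**2.** We determine the minimax regret up to a universal constant, for all $T\ge K\ge2$ and all $\epsilon>0$. The same algorithm attains it.

**3.** The algorithm also satisfies the finite-time bound of [CZ23, Theorem 1], without knowing the horizon. If the horizon is known, as it is there, each user sends $O(\log T)$ bits.

**Related work.** Appendix A discusses further work and the origins of the techniques we use.

## 2 Preliminaries

**Learning Model and Regret in MAB.** An instance $\nu=(P_1,\dots,P_K)$, with $K\ge2$, consists of distributions on $[0,1]$ with means $\mu_a$. In round $t$, a new user is given an arm $a_t$ and generates a reward $r_t\sim P_{a_t}$. Put $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. Several arms may be optimal. If $N_a(T)$ counts the pulls of arm $a$ in $T$ rounds, then
$$\mathrm{Reg}(T)=\sum_a\Delta_aN_a(T).$$
An algorithm, which may depend on $T$, is *consistent* if $\mathbb E[\mathrm{Reg}(T)]=o(T^\gamma)$ for every instance and every $\gamma>0$. The notation $O(\cdot)$ and $\Omega(\cdot)$ hides only universal constants.

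**Differential Privacy.** Two reward lists in $[0,1]^T$ are neighbors if they differ in one entry. Let $\pi(\mathbf a\mid\mathbf r)$ be the probability that an algorithm plays the sequence $\mathbf a$ when user $t$ has reward $r_t$.

**Definition 1 (Central DP).** An algorithm is $\epsilon$-DP in the central model if $\pi(\mathbf a\mid\mathbf r)\le e^\epsilon\pi(\mathbf a\mid\mathbf r')$ for all $\mathbf a$ and all neighbors $\mathbf r,\mathbf r'$.

**Distributed Differential Privacy.** We use the model of [CZ23]. A protocol $(\mathcal R,\mathcal S,\mathcal A)$ acts on a batch of users. Each user passes her reward through a randomizer $\mathcal R$. An ideal SecAgg functionality $\mathcal S$ [BIK+17] reveals the modular sum of the messages and nothing else. The server then applies an analyzer $\mathcal A$. Vector messages are summed coordinatewise, and a batch cut short by the horizon is never aggregated.

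**Definition 2 (Distributed DP).** An algorithm is $\epsilon$-DP in the distributed model if replacing $\mathbf r$ by a neighbor changes the probability of any sequence of outputs of $\mathcal S$ by a factor of at most $e^\epsilon$.

The actions are computed from these outputs, so distributed DP implies central DP.

## 3 An Index Algorithm for Private Bandits

### 3.1 Batch-Based Algorithm with Two Indices

**Batches.** Fix a nondecreasing, unbounded function $h:[0,\infty)\to\{1,2,\dots\}$ with $h(z)\le\max\{1,z^{1/4}\}$. It may grow arbitrarily slowly. After its $k$-th batch, an arm has been pulled $n_k$ times, and that batch has *resolution* $d_k$, where
$$n_1=\lceil1/\epsilon\rceil,\qquad d_1=1,\qquad d_{k+1}=h(n_k/n_1^2),\qquad n_{k+1}=n_k+\lceil n_k/d_{k+1}\rceil .$$
Write $D_k=\sum_{i\le k}(d_i+1)$ and $t_0=Kn_1$.

For batch $i$ of arm $a$, the protocol of Section 3.2 returns a noisy histogram $(\tilde C_{a,i,j})_{j=0}^{d_i}$ on the grid $\{j/d_i\}$. For $f:[0,1]\to[0,1]$, the server estimates the sum of $f$ over the first $n_k$ rewards by
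$$S_{a,k}(f)=\frac{n_k}2+\sum_{i\le k}\sum_{j=0}^{d_i}\tilde C_{a,i,j}\Big(f(j/d_i)-\frac12\Big).$$
We write $S_{a,k}$ when $f(x)=x$.

**The KL index.** For $\theta\ge0$, define
$$\phi_\theta(x)=\min\{\log(1+\theta(1-x)),\ \epsilon\}\in[0,\epsilon].$$
Let $\Theta_k=\{1/k,2/k,\dots,k\}$ and
$$\Lambda_t=\log\big(K^2t\log^2(et)\big),\qquad \Gamma_k(t)=\Big(1+\frac1k\Big)\big(\Lambda_t+3D_k\log(2k+2)\big).$$
Set
$$U^{\rm KL}_{a,k}(t)=\min_{\theta\in\Theta_k}\left\{1-\frac1\theta\left[\exp\Big(\frac{\epsilon S_{a,k}(\phi_\theta/\epsilon)-\Gamma_k(t)}{n_k}\Big)-1\right]\right\}.$$
This is nondecreasing in $t$. For $u\le1$,
$$U^{\rm KL}_{a,k}(t)<u\iff \exists\,\theta\in\Theta_k:\ \ \epsilon S_{a,k}(\phi_\theta/\epsilon)-n_k\log(1+\theta(1-u))>\Gamma_k(t).\tag{1}$$

**The mean index.** The second index adds a bonus to $S_{a,k}$. It uses
$$\rho_k=\frac{3D_k}\epsilon,\qquad g_t=\frac4\epsilon\log\frac t{t_0},\qquad w_t(n)=\sqrt{2n\Lambda_t}+\frac{8\Lambda_t}\epsilon .$$
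The confidence width $w_t$ is capped at an adaptive level $b_t$. The cap depends on *charges* $c_a$, which record the largest capped width with which each arm has been selected.

> **Algorithm 1 (Batch-Based Two-Index Policy).** Run the first batch of every arm, and set all $c_a=0$. Then repeat the following steps. The number $t\ge t_0$ of rounds elapsed at step 1 is called a *decision time*.
>
> 1. Let $b_t$ be the largest $b\in[0,\sqrt t]$ with $\sum_a\min\{b,c_a\}^2\le t$.
> 2. For each arm $a$, with $k$ its number of completed batches, set
> $$\beta_a=\min\{b_t,w_t(n_k)\},\qquad U_a=\min\Big\{U^{\rm KL}_{a,k}(t),\ \frac{S_{a,k}+\rho_k+g_t+\beta_a}{n_k}\Big\}.$$
> 3. Select the arm $a$ with the largest $U_a$, breaking ties by label. Set $c_a\leftarrow\max\{c_a,\beta_a\}$ and run its next batch.

### 3.2 Distributed DP Protocol via Noisy Histograms

We use the same noise shares as [BBGN20, CZ23]. The law $\text{Pólya}(r,q)$ has mass $\frac{\Gamma(z+r)}{z!\,\Gamma(r)}q^z(1-q)^r$ at $z=0,1,\dots$.

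**Fact 1 ([GX17]).** If $\gamma_1^\pm,\dots,\gamma_l^\pm$ are independent $\text{Pólya}(1/l,q)$ variables, then $Z=\sum_i(\gamma_i^+-\gamma_i^-)$ is discrete Laplace: $\mathbb P[Z=z]=\frac{1-q}{1+q}q^{|z|}$ for $z\in\mathbb Z$.

Consider a batch of $l$ users with resolution $d$.

> **Algorithm 2 (Randomizer $\mathcal R$).** Given a reward $x$, draw $j=\lfloor dx\rfloor+\mathrm{Ber}(dx-\lfloor dx\rfloor)$. Draw $\eta\in\mathbb Z^{d+1}$ with independent coordinates, each a difference of two independent $\text{Pólya}(1/l,e^{-\epsilon/2})$ variables. Send $(\mathbf e_j+\eta)\bmod 2l$, where $\mathbf e_0,\dots,\mathbf e_d$ are the unit vectors.

> **Algorithm 3 (Analyzer $\mathcal A$).** Given the modular sum $y\in\{0,\dots,2l-1\}^{d+1}$, return $\tilde C_j=\min\{y_j,2l-y_j\}$ for each $j$.

The rounded reward $\hat x=j/d$ is unbiased and lies within $1/d$ of $x$. Let $C_j$ be the true count in bin $j$ and $Z_j$ the total noise there. Then $\tilde C_j$ is the distance from $C_j+Z_j$ to $2l\mathbb Z$. This distance function is 1-Lipschitz and equals the identity on $[0,l]$. Hence, whether or not the sum wraps around,
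$$|\tilde C_j-C_j|\le|Z_j|.\tag{2}$$

## 4 Achieving Optimal Regret in the Distributed Model

**Definition 3 (Private divergence).** For a distribution $P$ on $[0,1]$ and $u\le1$, let
$$\mathcal K_\epsilon(P,u)=\sup_{\theta\ge0}\Big\{\mathbb E_{X\sim P}[\phi_\theta(X)]-\log(1+\theta(1-u))\Big\}.$$

If $P$ has mean $p<u$, the objective vanishes at $\theta=0$ and has slope $u-p$ there. So $0<\mathcal K_\epsilon(P,u)\le\epsilon$.

The next proposition compares $\mathcal K_\epsilon$ with the quantity $\mathrm d_\epsilon(p,u)=\min_{z\in[p,u]}\{\epsilon(z-p)+\mathrm{kl}(z,u)\}$ of [AWH+25], where $\mathrm{kl}$ is the Bernoulli relative entropy.

**Proposition 1 (Variational form).** Let $P$ have mean $p<u<1$. Then
$$\mathcal K_\epsilon(P,u)=\min\big\{\epsilon\,\mathrm{TV}(P,M)+\mathrm{KL}(M\|Q)\ :\ M,Q\text{ on }[0,1],\ \mathbb E_Q[X]\ge u\big\}.$$
Moreover, $\mathcal K_\epsilon(P,u)\ge\mathrm d_\epsilon(p,u)$, with equality if $P$ is Bernoulli.

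Our main result follows. Both statements are proved in Appendix C.

**Theorem 1 (Optimal regret via SecAgg).** For every $\epsilon>0$, Algorithm 1 with Algorithms 2 and 3 is $\epsilon$-DP in the distributed model. On every instance it satisfies all of the following.

**(a)** For all $T\ge1$,
$$\mathbb E[\mathrm{Reg}(T)]=O\Big(\sqrt{KT}+\frac K\epsilon\log\Big(1+\frac{\epsilon T}K\Big)\Big).$$

**(b)** For all $T\ge2$,
$$\mathbb E[\mathrm{Reg}(T)]=O\Big(\sum_{a:\Delta_a>0}\frac{\log T}{\Delta_a}+\frac{K\log T}\epsilon\Big).$$

**(c)**
$$\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\le\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathcal K_\epsilon(P_a,\mu^*)}.$$

**The improvement in the coefficient can be unbounded.** Let one arm always pay $1/2$, and let the other have mean $1/2+\Delta$, where $0<\Delta\le1/4$. The choice $\theta=2(e^\epsilon-1)$ gives
$$\mathcal K_\epsilon\ge-\log\big(1-2\Delta(1-e^{-\epsilon})\big)\ge2\Delta(1-e^{-\epsilon}).$$
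The coefficient in (c) is thus at most $1/(2(1-e^{-\epsilon}))$ for every $\Delta$. The bound of [CZ23] grows like $1/\Delta$. Rounding the rewards to bits and applying [AWH+25] gives a coefficient of at least $\Delta/\mathrm{kl}(\frac12,\frac12+\Delta)\ge1/(4\Delta)$.

**Communication bits.** A message has $(d+1)\lceil\log_2 2l\rceil$ bits. For $T>t_0$ this is $O(h(T)\log T)$, where $h$ grows as slowly as we like.

**Remark 1 (Known horizon).** If $T$ is known, use resolution 1 in every batch $k$ with $n_{k-1}>\log^2T$, leaving $n_k$ and $D_k$ unchanged. Theorem 1 still holds, and each message has $O(\log T)$ bits (Appendix C.3).

## 5 Matching Lower Bounds in the Central Model

The following bounds apply to algorithms that see the raw rewards. They are proved in Appendix D.

**Theorem 2 (Lower bounds).** Consider any algorithm that is $\epsilon$-DP in the central model.

**(a)** For all $T\ge K$,
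$$\sup_\nu\mathbb E_\nu[\mathrm{Reg}(T)]=\Omega\Big(\sqrt{KT}+\frac K\epsilon\log\Big(1+\frac{\epsilon T}K\Big)\Big).$$

**(b)** If the algorithm is consistent, then on every instance with $\mu^*<1$,
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\ge\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathcal K_\epsilon(P_a,\mu^*)}.$$

In particular, when $\mu^*<1$, the limit in Theorem 1(c) exists and equality holds. As in the non-private theory, the condition $\mu^*<1$ ensures that an arm better than the best one is possible.

## 6 Key Techniques: Overview

**Privacy.** The best statistic $\phi_\theta$ for ruling out an arm depends on the unknown instance. Dividing the budget among several statistics would lose the sharp coefficient. A histogram provides all of them at once, but it needs noise of scale $2/\epsilon$ rather than $1/\epsilon$. Centering $f$ in $S_{a,k}(f)$ recovers this factor of two.

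Indeed, let $\hat X_{a,i}$ be the rounded rewards of arm $a$, and put $W_{a,k}=\frac12\sum_{i\le k}\sum_j|Z_{a,i,j}|$. By (2),
$$\Big|S_{a,k}(f)-\sum_{i\le n_k}f(\hat X_{a,i})\Big|\le W_{a,k}\qquad\text{for all }f:[0,1]\to[0,1].\tag{3}$$
Each summand of $W_{a,k}$ has an exponential tail of scale $1/\epsilon$. The number of summands affects the threshold $\Gamma_k$ only through an $o(n_k)$ term.

**Regret.** The KL index yields the sharp coefficient, and the mean index yields the finite-time bounds. Adding a bonus $b$ to an arm's reward sum costs about $b$ in regret. It also keeps the index of an optimal arm above roughly $\mu^*-1/b$.

The choice $b=\sqrt{t/K}$ is right in the worst case. It explores too little for the gap-dependent bound when most arms are easy to reject. Our cap adapts to this case: easy arms have small charges, which leaves more of the budget $\sum_a\min\{b,c_a\}^2\le t$ for the others. Appendix B turns this into a pathwise bound on how long all optimal arms can be underestimated. All three parts of Theorem 1 rest on that bound.

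## 7 Conclusion

For bounded stochastic bandits under pure DP, secure aggregation suffices for both the exact asymptotic regret and the minimax rate of the central model. We have not optimized the universal constants or the second-order terms. Extending the sharp coefficient to shuffle protocols with short messages is left for future work.

# Appendix

## A Other Related Work

**Private bandits.** Our protocol follows the design of [CZ23], which combines randomized rounding, Pólya shares and modular summation. We replace its scalar sum by a histogram. Three ideas come from [AWH+25]: retaining the data of all batches, bounding sampling error and privacy noise jointly, and passing through an intermediate environment in the lower bound. The privacy term in Theorem 2(a) is a finite-horizon form of the group-privacy argument in [SS18, AB22]. Related divergences appear in private best-arm identification for Bernoulli arms [JA25, CBWT26]. The latter paper suggests quantization as a route to other reward distributions.

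**Private testing.** Clamped likelihood ratios were shown to give order-optimal private tests in [CKM+19]. For two simple hypotheses, [JGB+26] identify $\inf_M\{\epsilon\,\mathrm{TV}(P,M)+\mathrm{KL}(M\|Q)\}$ as the optimal growth rate of a central-model e-value, and attain it by clamping. Proposition 1 is a counterpart of their duality for a composite constraint on the mean. In our setting neither distribution is known to the learner.

**Non-private bandits.** Without the clamp, Definition 3 is a reparametrization of the Honda–Takemura dual [HT15] of the divergence in [BK96]. MOSS [AB09] attains the minimax rate. KL-UCB-switch [GHMS22] combines two indices to be both minimax and asymptotically optimal for bounded rewards. Lattimore [Lat18] adapts each arm's confidence level to the other arms' pull counts, which reconciles minimax and gap-dependent bounds. That idea motivates our charges. Bonuses proportional to $1/n$ also appear in [SZZ22], where they control the tail of the regret.

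## B A General Regret Bound of Algorithm 1

Each arm has a deterministic batch schedule. We may therefore draw in advance its rewards $X_{a,i}$, their rounded values $\hat X_{a,i}$ and its noise variables $Z_{a,k,j}$, independently across arms. The $\hat X_{a,i}$ are independent, lie in $[0,1]$, have mean $\mu_a$, and are independent of the noise.

Throughout this appendix, fix $T>t_0$ and consider only decision times $t<T$. Assume some arm is suboptimal, since otherwise the regret is zero.

### B.1 Schedule and Concentration

**Lemma 1 (Schedule).** We have $n_{k+1}\le2n_k$, $d_k\to\infty$, $n_{k+1}/n_k\to1$, and
$$D_k\le2+4\log(n_k/n_1)+8\epsilon\sqrt{n_k}.$$
In particular, $D_k\log(2k+2)=o(n_k)$ for fixed $\epsilon$.

*Proof.* The first three claims follow from the definitions, because $n_k\ge k$ and $h$ is unbounded. Next, $\log(n_{i+1}/n_i)\ge\log(1+1/d_{i+1})\ge1/(d_{i+1}+1)$, and $d_{i+1}^2\le1+\sqrt{n_i}/n_1$. Therefore
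$$d_{i+1}+1\le4d_{i+1}^2\log\frac{n_{i+1}}{n_i}\le4\int_{n_i}^{n_{i+1}}\Big(1+\frac{\sqrt y}{n_1}\Big)\frac{dy}y.$$
Sum over $i<k$ and use $1/n_1\le\epsilon$. ∎

For $x>0$, define
$$Y^\pm_{a,k}=\pm(S_{a,k}-n_k\mu_a)-\rho_k,\qquad B_a^\pm(x)=\sup_{k\ge1}\,(Y^\pm_{a,k}-n_kx)_+,\qquad \lambda_x=\tfrac12\min\{x,\epsilon\}.$$
Let $\sigma$ be the supremum of the integers $t\ge1$ for which some arm $a$ and some $k$ with $n_k\le t$ satisfy
$$U^{\rm KL}_{a,k}(t)<\mu_a\qquad\text{or}\qquad Y^-_{a,k}>w_t(n_k).$$
Set $\sigma=0$ if there is no such $t$.

**Lemma 2 (Concentration).** (i) $\mathbb P[B_a^\pm(x)>y]\le e^{-\lambda_xy}$ for all $y\ge0$. (ii) $\mathbb E[\sigma]=O(1/K)$.

*Proof.* By Fact 1, each variable $V=\epsilon|Z_{a,k,j}|/2$ satisfies $\mathbb P[V\ge y]\le2e^{-y}$. It is thus stochastically dominated by $\log2$ plus a standard exponential variable. Hence
$$\mathbb E[e^{sV}]\le\frac{2^s}{1-s}\quad(0\le s<1),\qquad\mathbb E[e^{sV}]\le e^{3s}\quad(0\le s\le\tfrac12).\tag{4}$$
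Note that $\epsilon W_{a,k}$ is a sum of $D_k$ independent copies of $V$.

(i) Let $0<\lambda\le\epsilon/2$. By Hoeffding's lemma and (4), the process
$$\exp\Big(\lambda\Big[\pm\sum_{i\le n_k}(\hat X_{a,i}-\mu_a)+W_{a,k}-\rho_k\Big]-\frac{\lambda^2n_k}8\Big)\tag{5}$$
is a supermartingale in $k$, started from 1. By (3), it dominates $\exp(\lambda Y^\pm_{a,k}-\lambda^2n_k/8)$. Take $\lambda=\lambda_x$, so that $\lambda^2/8\le\lambda x$, and apply Ville's inequality.

(ii) Write $\sigma=\max\{\sigma_1,\sigma_2\}$, according to the two conditions in its definition.

For $\sigma_1$, fix $a$, $k$ and $\theta$, and let
$$\xi=\sum_{i\le n_k}\big[\phi_\theta(\hat X_{a,i})-\log(1+\theta(1-\mu_a))\big].$$
Since $e^{\phi_\theta(x)}\le1+\theta(1-x)$, we have $\mathbb E[e^\xi]\le1$. With $s=k/(k+1)$, independence, Jensen's inequality and (4) give $\mathbb E[e^{s(\xi+\epsilon W_{a,k})}]\le(2k+2)^{D_k}$. By Markov's inequality and $D_k\ge2$,
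$$\mathbb P[\xi+\epsilon W_{a,k}>\Gamma_k(t)]\le e^{-\Lambda_t}(2k+2)^{-4}.$$
Now use (1), (3) and a union bound over $k$ and the $k^2$ elements of $\Theta_k$. This gives
$$\mathbb P[\exists k:\ U^{\rm KL}_{a,k}(t)<\mu_a]\le e^{-\Lambda_t}.$$
The index is nondecreasing in $t$, so $\mathbb P[\sigma_1\ge t]\le Ke^{-\Lambda_t}=1/(Kt\log^2(et))$. Summing over $t$ gives $\mathbb E[\sigma_1]=O(1/K)$.

For $\sigma_2$, take $\lambda=\min\{\sqrt{32\Lambda_t/n_k},\epsilon/2\}$. Then $4\Lambda_t/\lambda+\lambda n_k/8\le w_t(n_k)$. Markov's inequality applied to (5) gives $\mathbb P[Y^-_{a,k}>w_t(n_k)]\le e^{-4\Lambda_t}$. At most $t$ values of $k$ have $n_k\le t$, so
$$\mathbb E[\sigma_2]\le\sum_{t\ge1}t\cdot Kt\,e^{-4\Lambda_t}\le K^{-7}\sum_{t\ge1}t^{-2}.\qquad∎$$

### B.2 Charges and Underestimation

From now on, $c_a$ denotes the final charge of arm $a$. Charges never decrease.

**Lemma 3 (Total charge).** On every sample path, $\sum_ac_a\le3\sqrt{KT}$.

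*Proof.* Suppose the $j$-th largest charge is $y>0$. Among the arms whose charge reaches $y$, consider the last to do so, at decision time $t$. Then $b_t\ge y$, and at least $j-1$ other arms already have charge at least $y$. The definition of $b_t$ gives $y^2\le t$ and $(j-1)y^2\le t$. Thus $y\le\sqrt{2T/j}$. Summing over $j$ gives at most $2\sqrt{2KT}$. ∎

Let $\tau(x)$ be the last decision time at which $\max_aU_a<\mu^*-x$, with $\tau(x)=0$ if there is none. Let $m$ be the number of optimal arms, and put $B(x)=\min_{a:\Delta_a=0}B_a^-(x)$. Independence across arms and Lemma 2 give
$$\mathbb P[B(x)>y]\le e^{-m\lambda_xy},\qquad\text{and hence}\qquad\mathbb E[B(x)^2]\le\frac8{m^2x^2}\ \text{ if }x<\epsilon.\tag{6}$$

**Lemma 4 (Duration of underestimation).** If $\max_aU_a<\mu^*-x$ at a decision time $t>\sigma$, then
$$b_t+g_t<B(x).\tag{7}$$
Consequently,
$$\tau(x)\le\sigma+mB(x)^2+\sum_{a:\Delta_a>0}\min\{B(x),c_a\}^2,\tag{8}$$
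and
$$\mathbb E[\tau(x)]\le\mathbb E[\sigma]+\begin{cases}8K/x^2,&x<\epsilon,\\ 2t_0,&x\ge\epsilon.\end{cases}\tag{9}$$

*Proof.* Let $a$ be any optimal arm, with $k$ completed batches. Since $t>\sigma$, its KL index is at least $\mu^*$. So its mean index is below $\mu^*-x$, which means
$$\beta_a+g_t<Y^-_{a,k}-n_kx\le B_a^-(x).$$
Also $Y^-_{a,k}\le w_t(n_k)$ and $g_t\ge0$. Hence $\beta_a<w_t(n_k)$, which forces $\beta_a=b_t$. This holds for every optimal arm, proving (7).

By (7), $B(x)>b_t$, so $B(x)$ violates one of the two constraints defining $b_t$. That is, $t<B(x)^2$ or $t<\sum_a\min\{B(x),c_a\}^2$. Either case gives (8).

The right side of (8) is at most $\sigma+KB(x)^2$, so (6) gives the first case of (9). Finally, (7) implies $t<t_0e^{\epsilon B(x)/4}$. For $x\ge\epsilon$ we have $\lambda_x=\epsilon/2$, and (6) gives $\mathbb E[e^{\epsilon B(x)/4}]\le2$. This proves the second case. ∎

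### B.3 Regret Decomposition

Call a selection of a suboptimal arm $a$ *regular* if $U_a\ge\mu^*-\Delta_a/2$, and *low* otherwise. Let $n(a)$ be the number of samples that $a$ has at its last regular selection, or 0 if there is none. Let $\Delta_{\min}$ be the smallest positive gap, and set
$$\mathcal X=\{2^{-j}:\ j\ge1,\ 2^{-j}>\Delta_{\min}/4\}.$$

**Lemma 5 (Generic regret bound).** On every sample path,
$$\mathrm{Reg}(T)\le n_1\sum_a\Delta_a+2\sum_{a:\Delta_a>0}\Delta_an(a)+8\sum_{x\in\mathcal X}x\,\tau(x).\tag{10}$$
At any regular selection of an arm $a$ that has $n$ samples,
$$\frac{n\Delta_a}4\le B_a^+(\Delta_a/4)+\beta_a+g_T+48\sqrt n+\frac{12+24\log(n/n_1)}\epsilon.\tag{11}$$

*Proof.* The first term of (10) covers the initial batches. By the end of the batch following its last regular selection, arm $a$ has at most $2n(a)$ pulls. All remaining pulls follow low selections.

Each positive gap lies in $[2x,4x)$ for some $x\in\mathcal X$. A low selection of an arm with such a gap occurs at a time $t\le\tau(x)$. Its batch has at most $t$ users, so it ends by round $2\tau(x)$. Together these batches cost at most $4x\cdot2\tau(x)$. This proves (10).

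At a regular selection with $n=n_k$, the mean index is at least $\mu_a+\Delta_a/2$. Hence
$$\frac{n\Delta_a}2\le Y^+_{a,k}+2\rho_k+g_t+\beta_a\le B_a^+(\Delta_a/4)+\frac{n\Delta_a}4+2\rho_k+g_T+\beta_a.$$
Bounding $2\rho_k=6D_k/\epsilon$ by Lemma 1 gives (11). ∎

## C Appendix for the Upper Bounds in Section 4

### C.1 Proof of Proposition 1

We first construct the minimizing pair. It is used again in Appendix D.

**Lemma 6 (Least favorable coupling).** Let $P$ have mean less than $u<1$. The supremum defining $\mathcal K_\epsilon(P,u)$ is attained at some $\theta>0$. There are mutually absolutely continuous distributions $M,Q$ on $[0,1]$, with $Q$ of mean $u$, and a coupling $(X,X')$ of $P$ and $M$, such that almost surely
$$\epsilon\,\mathbf 1\{X\ne X'\}+\log\frac{dM}{dQ}(X')=\phi_\theta(X)-\log(1+\theta(1-u)).\tag{12}$$

*Proof.* Put $L=1-X$ and $v=1-u>0$. The objective is continuous in $\theta$, has positive slope at 0, and tends to $-\infty$. It therefore has a maximizer $\theta>0$.

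Let $y_0=(e^\epsilon-1)/\theta$. The one-sided derivatives exist by dominated convergence. At the maximizer, the right derivative is nonpositive and the left derivative is nonnegative. That is,
$$\mathbb E\Big[\frac{L\,\mathbf 1\{L<y_0\}}{1+\theta L}\Big]\le\frac v{1+\theta v}\le\mathbb E\Big[\frac{L\,\mathbf 1\{L\le y_0\}}{1+\theta L}\Big].$$
Set $L'=L$ if $L<y_0$, and $L'=0$ if $L>y_0$. If $L=y_0$, randomize between these two choices so that
$$\mathbb E\Big[\frac{L'}{1+\theta L'}\Big]=\frac v{1+\theta v},\qquad\text{and hence}\qquad\mathbb E\Big[\frac1{1+\theta L'}\Big]=\frac1{1+\theta v}.$$
Let $M$ be the law of $X'=1-L'$, and define
$$\frac{dQ}{dM}(x)=\frac{1+\theta v}{1+\theta(1-x)}.$$
The two identities say that $Q$ is a probability distribution with mean $u$. Finally, $\epsilon\mathbf 1\{L\ne L'\}+\log(1+\theta L')=\phi_\theta(X)$ in every case, which is (12). ∎

*Proof of Proposition 1.* Take any feasible $M,Q$ and any $\theta\ge0$. Since $\phi_\theta$ has values in $[0,\epsilon]$, the Donsker–Varadhan inequality gives
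$$\mathbb E_P[\phi_\theta]\le\epsilon\,\mathrm{TV}(P,M)+\mathbb E_M[\phi_\theta]\le\epsilon\,\mathrm{TV}(P,M)+\mathrm{KL}(M\|Q)+\log(1+\theta(1-u)).$$
So $\mathcal K_\epsilon(P,u)$ is at most the value of every feasible pair. Taking expectations in (12), and using $\mathrm{TV}(P,M)\le\mathbb P[X\ne X']$, shows that the pair in Lemma 6 attains it.

Let $z$ be the mean of that $M$. Data processing under the channel $x\mapsto\mathrm{Ber}(x)$ gives $\mathcal K_\epsilon(P,u)\ge\epsilon|z-p|+\mathrm{kl}(z,u)$. Projecting $z$ onto $[p,u]$ increases neither term, so this is at least $\mathrm d_\epsilon(p,u)$. If $P$ is Bernoulli, taking $M$ and $Q$ Bernoulli gives the reverse inequality. ∎

### C.2 Proof of Theorem 1

**Privacy.** Fix a sequence of SecAgg outputs. The users and parameters of each batch are determined by the earlier outputs. The probability of the sequence is therefore a product with one factor per batch, and changing one reward affects at most one factor.

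In that batch, couple the roundings of the unchanged users. The two histograms then differ by at most 2 in $\ell_1$ norm. By Fact 1, the total noise vector has mass proportional to $e^{-\epsilon\|z\|_1/2}$. Hence the probability of any noisy histogram changes by a factor of at most $e^\epsilon$. Averaging over the roundings and reducing modulo $2l$ preserve this bound.

**Regret, part (a).** Write $R=\sqrt{KT}+\frac K\epsilon\log(1+\epsilon T/K)$.

First let $T\le t_0$. If $\epsilon\ge1$, then $T\le K$, so $T\le R$. If $\epsilon<1$, then $\epsilon T/K\le2$. Since $\log(1+z)\ge z/2$ on $[0,2]$, we get $T\le2R$. The regret is at most $T$, so the claim holds in both cases.

Now let $T>t_0$. Then $K$, $K/\epsilon$ and $t_0$ are all $O(R)$, which handles the first term of (10). Put $\delta=\sqrt{K/T}$, so that $\delta T=K/\delta=\sqrt{KT}$.

For the second term of (10), note that $\sum_an(a)\le T$. Arms with $\Delta_a<\delta$ thus contribute $O(\delta T)$. For the other arms with $n(a)>0$, apply (11) at their last regular selections and sum. The resulting terms are bounded as follows.

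- Lemma 2 gives $\sum_a\mathbb E[B_a^+(\Delta_a/4)]\le K(8/\delta+2/\epsilon)$.
- Each $\beta_a$ is at most $c_a$, and Lemma 3 gives $\sum_ac_a\le3\sqrt{KT}$.
- Since $t_0\ge K/\epsilon$, we have $Kg_T\le\frac{4K}\epsilon\log(\epsilon T/K)$.
- By concavity, $\sum_a\sqrt{n(a)}\le\sqrt{KT}$ and $\sum_a\log(n(a)/n_1)\le\sum_a\log(1+\epsilon n(a))\le K\log(1+\epsilon T/K)$.

The second term of (10) therefore has expectation $O(R)$.

For the third term, use $\tau(x)\le T$ when $x\le\delta$, and (9) otherwise. The sums over $\mathcal X$ are geometric, so
$$\sum_{x\in\mathcal X}x\,\mathbb E[\tau(x)]\le2\delta T+\mathbb E[\sigma]+\frac{16K}\delta+2t_0=O(R).$$

**Regret, part (b).** For suboptimal $a$, put $G_a=(1/\Delta_a+1/\epsilon)\log T$. The initial batch of arm $a$ costs at most $1+1/\epsilon=O(G_a)$. This settles the case $T\le t_0$. Assume $T>t_0\ge K$, so that $\Lambda_T=O(\log T)$.

Let $\mathcal E$ be the event that, for every suboptimal $a$,
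$$B_a^+(\Delta_a/4)\le16G_a\qquad\text{and}\qquad B(\Delta_a/2)\le16G_a.$$
Since $16G_a\lambda_{\Delta_a/4}\ge2\log T$, Lemma 2 and (6) give $\mathbb P[\mathcal E^c]\le2K/T^2\le2/T$. So $\mathcal E^c$ contributes at most 2 to the expected regret.

On $\mathcal E$, consider a regular selection of arm $a$ with $n$ samples. Since $\beta_a\le w_T(n)$, inequality (11) gives $n\Delta_a=O(G_a+\sqrt{n\log T})$. Solving this quadratic inequality, and using $\log T/\Delta_a\le G_a$, yields
$$n=O(G_a/\Delta_a),\qquad\beta_a\le w_T(n)=O(G_a).\tag{13}$$
Thus the second term of (10) is $O(\sum_aG_a)$ on $\mathcal E$.

Next consider a low selection of arm $a$ at time $t$, still on $\mathcal E$. If $t\le\sigma$, then $\beta_a\le b_t\le\sqrt\sigma$. Otherwise (7) gives $\beta_a\le b_t<B(\Delta_a/2)\le16G_a$. Together with (13), this shows that $c_a\le\max\{\sqrt\sigma,CG_a\}$ for a universal constant $C$. Substituting into (8),
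$$\tau(x)\mathbf 1_{\mathcal E}\le K\sigma+mB(x)^2+\sum_{a:\Delta_a>0}\min\{B(x),CG_a\}^2.$$
For $x<\epsilon$, Lemma 2(ii) and (6) now give
$$\mathbb E[\tau(x)\mathbf 1_{\mathcal E}]=O\Big(1+\frac1{x^2}+\sum_{a:\Delta_a>0}\min\{x^{-2},G_a^2\}\Big).$$
We have $\sum_{x\in\mathcal X}1/x\le8/\Delta_{\min}$. Splitting the sum at $x=1/G_a$ also gives $\sum_{x\in\mathcal X}x\min\{x^{-2},G_a^2\}\le4G_a$. So the scales $x<\epsilon$ contribute $O(\sum_aG_a)$ to (10).

Scales $x\ge\epsilon$ occur in $\mathcal X$ only if $\epsilon\le1/2$. By (9), they contribute $O(t_0)=O(K/\epsilon)$. In total, $\mathbb E[\mathrm{Reg}(T)]=O(\sum_aG_a+K/\epsilon)$, which implies (b).

**Regret, part (c).** Fix the instance, a suboptimal arm $a$, and $0<\kappa<\mathcal K_\epsilon(P_a,\mu^*)$. By Definition 3 and continuity of the logarithm, there are $\theta>0$ and $x\in(0,\Delta_a/2)$ with
$$\mathbb E_{P_a}[\phi_\theta]-\log(1+\theta(1-\mu^*+x))>\kappa.\tag{14}$$
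Let $k=k(T)$ be the least index with $n_k\ge(\log T)/\kappa$. By Lemma 1, as $T\to\infty$,
$$k\to\infty,\qquad \frac{n_k}{\log T}\to\frac1\kappa,\qquad\frac{\Gamma_k(T)}{n_k}\to\kappa.$$

For large $k$, the point $\theta_k=\lceil k\theta\rceil/k$ lies in $\Theta_k$. A sample from a batch of resolution $d$ satisfies
$$|\phi_{\theta_k}(\hat X_{a,i})-\phi_\theta(X_{a,i})|\le1/k+\theta/d.$$
The resolutions tend to infinity, so the average of these errors over $i\le n_k$ tends to zero. Also $\mathbb E[\epsilon W_{a,k}]=O(D_k)=o(n_k)$. By (3) and the law of large numbers,
$$\frac{\epsilon S_{a,k}(\phi_{\theta_k}/\epsilon)}{n_k}\to\mathbb E_{P_a}[\phi_\theta]\quad\text{in probability}.$$
By (1) and (14), the event $U^{\rm KL}_{a,k}(T)<\mu^*-x$ has probability tending to one. By (9), $\mathbb E[\tau(x)]$ is bounded uniformly in $T$, so the event $\tau(x)<n_k$ also has probability tending to one.

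When both events hold, arm $a$ is never selected with $n_k$ samples. Such a selection would occur at a time $t\ge n_k>\tau(x)$ and would thus require $U_a\ge\mu^*-x$. But $U_a\le U^{\rm KL}_{a,k}(T)<\mu^*-x$. Hence $\mathbb P[N_a(T)>n_k]\to0$.

It remains to pass to expectations. Since $x<\Delta_a/2$, the argument of Lemma 5 gives $N_a(T)\le n_1+2n(a)+2\tau(x)$. Using (13) on $\mathcal E$, and $N_a(T)\le T$ on its complement,
$$\mathbb E[N_a(T)]\le n_k+\big(n_1+O(G_a/\Delta_a)\big)\,\mathbb P[N_a(T)>n_k]+2\,\mathbb E[\tau(x)]+2=\frac{\log T}\kappa+o(\log T).$$
Let $\kappa\uparrow\mathcal K_\epsilon(P_a,\mu^*)$, multiply by $\Delta_a$, and sum over the suboptimal arms. ∎

### C.3 Proof of Remark 1

The privacy proof holds for any resolutions. Appendix B and parts (a) and (b) need only that the rounding is unbiased and that batch $k$ has at most $d_k+1$ noise coordinates. They therefore hold with the same constants. Part (c) uses the actual resolutions only up to $n_{k(T)}\sim(\log T)/\kappa$ samples, and these are unchanged for large $T$.

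For $T>t_0$, every batch has at most $T$ users, so a message of resolution 1 has $O(\log T)$ bits. Any other batch has $l\le\log^2T$ and $d\le\sqrt{\log T}$. Its messages also have $O(\log T)$ bits. ∎

## D Appendix for the Lower Bounds in Section 5

For any algorithm and any action sequence $\mathbf a$,
$$\mathbb P_\nu[\mathbf a]=\int\pi(\mathbf a\mid\mathbf r)\prod_{t\le T}P_{a_t}(dr_t).$$
The same integrand gives the joint law of actions and rewards. Iterating Definition 1 gives group privacy:
$$\pi(\mathbf a\mid\mathbf r')\ge e^{-\epsilon|\{t:\,r_t\ne r_t'\}|}\,\pi(\mathbf a\mid\mathbf r).\tag{15}$$

### D.1 Proof of Theorem 2(a)

Let $R^*$ be the worst-case expected regret of the algorithm. Lemma 7(iv) gives $R^*=\Omega(\sqrt{KT})$. It therefore suffices to prove
$$R^*\ge\frac K{16\epsilon}\log\Big(1+\frac{\epsilon T}K\Big).\tag{16}$$
Put $n=8R^*/K$. If $n>T/2$, then $R^*>T/16$, and (16) follows from $\log(1+y)\le y$. So assume $n\le T/2$.

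Let $\nu$ be the deterministic instance in which arm 1 pays $1/2$ and all other arms pay 0. Some arm $a\ne1$ has $\mathbb E_\nu[N_a(T)]\le2R^*/(K-1)\le n/2$. By Markov's inequality, $\mathbb P_\nu[N_a(T)\le n]\ge1/2$.

Obtain $\nu'$ by letting arm $a$ pay 1. Applying (15) to each action sequence with at most $n$ pulls of $a$ gives $\mathbb P_{\nu'}[N_a(T)\le n]\ge e^{-\epsilon n}/2$. On this event the regret under $\nu'$ is at least $T/4$. Hence $R^*\ge Te^{-\epsilon n}/8$.

With $z=\epsilon n$, this reads $ze^z\ge\epsilon T/K$. Since $e^{2z}-1\ge ze^z$, we get $z\ge\frac12\log(1+\epsilon T/K)$, which is (16). ∎

### D.2 Proof of Theorem 2(b)

Fix a suboptimal arm $a$ and $u\in(\mu^*,1)$. Apply Lemma 6 to $(P_a,u)$, and let
$$\psi(x)=\phi_\theta(x)-\log(1+\theta(1-u)).$$
This function is bounded, and $\mathbb E_{P_a}[\psi]=\mathcal K_\epsilon(P_a,u)>0$. Obtain $\nu'$ from $\nu$ by replacing $P_a$ with $Q$.

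Fix an action sequence $\mathbf a$ and draw pairs $(r_t,r_t')$ independently over $t$. If $a_t=a$, use the coupling of Lemma 6. Otherwise take $r_t=r_t'\sim P_{a_t}$. By (15) and (12),
$$\mathbb P_{\nu'}[\mathbf a]=\mathbb E\Big[\pi(\mathbf a\mid\mathbf r')\prod_{t:a_t=a}\frac{dQ}{dM}(r_t')\Big]\ge\mathbb E\Big[\pi(\mathbf a\mid\mathbf r)\exp\Big(-\sum_{t:a_t=a}\psi(r_t)\Big)\Big].$$
Let $\Psi_j=\sum_{i\le j}\psi(X_{a,i})$, where $X_{a,i}$ is the $i$-th reward of arm $a$ under $\nu$. Summing over the sequences with at most $n$ pulls of $a$ gives
$$\mathbb P_{\nu'}[N_a(T)\le n]\ge\mathbb E_\nu\big[\mathbf 1\{N_a(T)\le n\}\,e^{-\Psi_{N_a(T)}}\big].$$

Take $\gamma\in(0,1/2)$ and $n=\lfloor(1-2\gamma)\log T/\mathcal K_\epsilon(P_a,u)\rfloor$. Then
$$\mathbb P_\nu[N_a(T)\le n]\le T^{1-\gamma}\,\mathbb P_{\nu'}[N_a(T)\le n]+\mathbb P\Big[\max_{j\le n}\Psi_j>(1-\gamma)\log T\Big].$$
The last term tends to zero, because the strong law gives $\max_{j\le n}\Psi_j/n\to\mathcal K_\epsilon(P_a,u)$ almost surely. The other term tends to zero by consistency, since
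$$\mathbb P_{\nu'}[N_a(T)\le n]\le\frac{\mathbb E_{\nu'}[\mathrm{Reg}(T)]}{(u-\mu^*)(T-n)}=o(T^{\gamma-1}).$$
It follows that
$$\liminf_{T\to\infty}\frac{\mathbb E_\nu[N_a(T)]}{\log T}\ge\frac{1-2\gamma}{\mathcal K_\epsilon(P_a,u)}.$$
Definition 3 gives $\mathcal K_\epsilon(P_a,u)\le\mathcal K_\epsilon(P_a,\mu^*)+\log\frac{1-\mu^*}{1-u}$. Let $\gamma\downarrow0$ and $u\downarrow\mu^*$, multiply by $\Delta_a$, and sum over the suboptimal arms. ∎

## E Auxiliary Lemmas

**Lemma 7 (Standard facts).**

(i) *Hoeffding's lemma.* If $X\in[0,1]$, then $\mathbb E[e^{\lambda(X-\mathbb E X)}]\le e^{\lambda^2/8}$ for all real $\lambda$.

(ii) *Ville's inequality.* A nonnegative supermartingale started from 1 ever exceeds $c>0$ with probability at most $1/c$.

(iii) *Donsker–Varadhan inequality.* For bounded measurable $f$, $\mathbb E_M[f]\le\mathrm{KL}(M\|Q)+\log\mathbb E_Q[e^f]$.

(iv) *Non-private minimax bound* [ACFS02]. For $T\ge K\ge2$, every bandit algorithm has expected regret $\Omega(\sqrt{KT})$ on some Bernoulli instance.
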